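# A Commutation Criterion for Rectangular Secrecy Capacity Regions of Regular Gaussian MIMO Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter that sends secret messages to $m$ receivers over a Gaussian MIMO broadcast channel, under a covariance constraint and in the presence of an external eavesdropper. A receiver may know some of the other messages. We ask when all receivers can attain their single-user secrecy capacities at once, so that the capacity region is rectangular. Each receiver defines a projection onto the generalized eigenspace in which it is stronger than the eavesdropper. Call the channel regular if the eavesdropper's Gram matrix, and its difference with each receiver's Gram matrix, are nonsingular. For regular channels, the region is rectangular if and only if the projections commute for every two receivers that know each other's messages, and are orthogonal for every other pair. The converse gives the receivers a codeword drawn from the eavesdropper's posterior. For two receivers that know each other's messages and whose channels approach that of a full-rank eavesdropper, the same argument yields the sum capacity to first order, as a joint measurability program. It also yields the exact common-message capacity of a family with a rank-deficient eavesdropper, in which the worst-receiver bound is loose by a factor approaching $m$, the largest possible. Finally, we make the criterion explicit for single-antenna receivers, including at high SNR.

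## I. Introduction

Multiple antennas let a transmitter favor the directions in which a receiver hears better than an eavesdropper. With several receivers, these directions differ. In this work we determine when the difference costs nothing.

The wire-tap channel was introduced by Wyner [1] and generalized by Csiszár and Körner [2]. Its Gaussian MIMO version was solved by Khisti and Wornell [3] and by Liu and Shamai [4], among others. Bagherikaram, Motahari and Khandani [5], and independently Ekrem and Ulukus [6], found the secrecy capacity region for private messages and an external eavesdropper. For single-antenna receivers, [5] describes the high-SNR region through rectangles built from generalized eigenvalues. When there is no external eavesdropper and two receivers eavesdrop on each other, Liu et al. [7] showed that the region under a covariance constraint is always a rectangle. This leads us to ask when the channel of [5] has a rectangular region.

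For private messages the answer is orthogonality, and the proof is short. The question is harder when the receivers can share a signal, because they know each other's messages or want the same message. Without an eavesdropper, one Gaussian codebook then gives every receiver its full rate. With an eavesdropper, inner bounds for the side-information model appear in [8], and the common-message model is the compound wire-tap channel [9].

The standard outer bound for the compound channel is the capacity of the worst receiver–eavesdropper pair. Khisti, Tchamkerten and Wornell [10] attained this bound on reversely degraded parallel channels, and Chia and El Gamal [11] gave a general inner bound for two receivers. For two MIMO receivers, Ekrem and Ulukus [12] achieved at least half of the capacity, and found the capacity when the eavesdropper is degraded with respect to one receiver. Khisti [13] showed that the pairwise bound can lose degrees of freedom when there are several eavesdroppers. We know of no earlier improvement on it for one eavesdropper under a covariance constraint.

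We show that, for regular channels, the obstruction is non-commutativity. Our main result, Theorem 4, covers any number of receivers, any pattern of side information and any positive definite covariance constraint. It rests on an explicit sum-rate loss in terms of a commutator (Theorem 3), which holds for arbitrary codes.

The converse combines two known ideas. One is the conditional copy of Zhang and Yeung [14]. The other is to bound the dependence between receivers after revealing a common noisy observation, as in Ozarow [15]; related arguments appear in [13], [16]. Copying the codeword through the eavesdropper's output makes a residual of that output exactly Gaussian, whatever the code, and this is the new step. The achievability scheme combines Naimark dilation with hashing as in [17]. It extends the per-subchannel codebooks of [10], and for two receivers it is close to the scheme of [11].

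Section II contains the preliminaries, and Section III the inner and outer bounds. Section IV proves the criterion. Section V computes two sum capacities, Section VI treats single-antenna receivers, and Section VII concludes.

## II. Preliminaries

The Secure Gaussian MIMO Broadcast Channel (SGMBC) of [5] is
$$y_k=H_kx+n_k\quad(k=1,\dots,m),\qquad z=H_ex+n_e,$$
where

- $x\in\mathbb R^t$ is the input, and the gain matrices are real, fixed and known to all parties;
- the noises are standard Gaussian and independent over time;
- $G_k=H_k^TH_k$ and $E=H_e^TH_e$ are the *Gram matrices* of receiver $k$ and of the eavesdropper;
- a block $X\in\mathbb R^{t\times n}$ of inputs must satisfy $\frac1n\mathbb E[XX^T]\preceq S$, where $S\succ0$.

Output blocks are written $Y_k$ and $Z$. Logarithms are natural and $|\cdot|$ is the determinant of a matrix.

A stochastic encoder maps independent uniform messages $W=(W_1,\dots,W_m)$ to $X$. Receiver $k$ decodes $W_k$ from $Y_k$ and from a fixed subset of the other messages, which it knows in advance. Two receivers form a *mutual pair* if each knows the other's message. A *clique* is a set of receivers, possibly empty, in which every pair is mutual. The model of [5] has no side information.

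**Definition 1.** A rate vector is achievable if a sequence of codes with these rates has vanishing error probability and $I(W;Z)/n\to0$. The closure of the achievable set is $\mathcal C$. The common-message capacity $C_{\rm com}$ is defined in the same way for a single message $W$ that every receiver must decode.

**Definition 2.** The channel is *regular* if $E$ and all $G_k-E$ are nonsingular.

If the eavesdropper has at least $t$ antennas, almost every channel is regular.

Substituting $x=(S^{-1}+E)^{-1/2}x'$, we assume from now on that
$$S^{-1}+E=I. \tag{1}$$
In these coordinates let $\Delta_k=G_k-E$. For a symmetric matrix $D$, write $D=D^+-D^-$ for its decomposition into positive and negative parts. Let $P_k$ and $Q_k$ be the orthogonal projections onto the ranges of $\Delta_k^+$ and $\Delta_k^-$. The secrecy capacity of receiver $k$ alone is [4], [7, Theorem 3]
$$C_k=\tfrac12\log|I+\Delta_k^+|.$$
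We call $\mathcal C$ *rectangular* if $\mathcal C=\prod_k[0,C_k]$.

Fix a code. For symmetric $\Theta\succeq-E$, let $Y_\Theta=FX+N$, where $F^TF=E+\Theta$ and $N$ is standard Gaussian noise. Define
$$g(\Theta)=\tfrac1nI(W;Y_\Theta).$$
This does not depend on the choice of $F$, because $F^TY_\Theta$ is a sufficient statistic. Stacking observations with independent noises adds their Gram matrices. Secrecy and Fano's inequality give
$$g(0)=o(1),\qquad R_k\le g(\Delta_k)+o(1). \tag{2}$$
For a common message of rate $R$, (2) holds with every $R_k=R$.

**Lemma 1.** The estimate $\hat X=(I+\Theta)^{-1}F^TY_\Theta$ satisfies
$$\tfrac1n\mathbb E[(X-\hat X)(X-\hat X)^T]\preceq(I+\Theta)^{-1}.$$
Moreover, for $-E\preceq\Theta\preceq\Theta'$,
$$0\le g(\Theta')-g(\Theta)\le\frac12\log\frac{|I+\Theta'|}{|I+\Theta|}.$$

*Proof.* By (1), $X-\hat X=(I+\Theta)^{-1}(S^{-1}X-F^TN)$. The second factor has second moment at most $S^{-1}+E+\Theta=I+\Theta$ per symbol, which gives the first claim.

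For the second, realize $Y_{\Theta'}$ as $(Y_\Theta,V)$, where $V=F'X+N'$ and $F'=(\Theta'-\Theta)^{1/2}$. Then
$$0\le I(W;V|Y_\Theta)\le h(V-F'\hat X)-h(N')\le\tfrac n2\log|I+F'(I+\Theta)^{-1}F'|.\qquad\blacksquare$$

## III. Inner and Outer Bounds for the SGMBC

### A. Secret Measurement Coding Scheme and Achievability Proof

Borrowing a term from quantum theory, we call a family of positive semi-definite matrices that sum to $I$ a *measurement*.

**Theorem 1.** Let $\{B_T\}$ be a measurement indexed by the cliques $T$, and let $A_k=\sum_{T\ni k}B_T$. Then the rates
$$R_k=\frac12\left[\log\frac{|I+\Delta_k|}{|I+(I-A_k)\Delta_k|}\right]^+ \tag{3}$$
belong to $\mathcal C$. For any measurement indexed by all subsets of the receivers, $C_{\rm com}\ge\min_kR_k$.

*Proof.* Split the matrices $B_T$ into rank-one terms $b_ib_i^T$, $i=1,\dots,q$, and let $T_i$ be the set from which term $i$ came. The matrix $B=[b_1\cdots b_q]$ satisfies $BB^T=I$. Since $E\prec I$, we may take
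$$u\sim\mathcal N\big(0,(I-B^TEB)^{-1}\big),\qquad x=Bu.$$
Then $x$ has covariance $(I-E)^{-1}=S$.

The inverse conditional covariance of $u$ is $I$ given $z$, and $I+B^T\Delta_kB$ given $y_k$. In particular, the coordinates of $u$ are independent given $z$. Let $\alpha_k=\{i:k\in T_i\}$, and let $\bar B$ consist of the columns of $B$ outside $\alpha_k$, so that $\bar B\bar B^T=I-A_k$. The Schur complement formula gives
$$I(u_{\alpha_k};y_k)-I(u_{\alpha_k};z)=\frac12\log\frac{|I+B^T\Delta_kB|}{|I+\bar B^T\Delta_k\bar B|}=\frac12\log\frac{|I+\Delta_k|}{|I+(I-A_k)\Delta_k|}. \tag{4}$$
Coordinate $i$ carries a codebook indexed by the messages of $T_i$. The Appendix shows that this code achieves the rates (4) simultaneously. $\blacksquare$

If $P_k\preceq A_k\preceq I-Q_k$, then $(I-A_k)\Delta_k=-\Delta_k^-$, and (3) equals $C_k$.

### B. Converse Proof by Resampling

**Theorem 2.** Let $-E\preceq L\preceq0$, $\Lambda\succeq0$ and $\Theta_1,\dots,\Theta_\ell\succeq L$ satisfy
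$$\sum_{k=1}^\ell(\Theta_k-L)=\Lambda-L\ne0. \tag{5}$$
Put $\tau=\operatorname{tr}\Lambda(S^{-1}+E+L)^{-1}$ and
$$d=\max\Big\{\operatorname{rank}L+\operatorname{rank}\Lambda,\ \sum_k\operatorname{rank}(\Theta_k-L)\Big\}.$$
Then every code satisfies
$$\sum_{k=1}^\ell g(\Theta_k)\le\frac d2\log\Big(1+\frac\tau d\Big)+\ell g(0)\le\frac\tau2+\ell g(0).$$

The statement is invariant under changes of input coordinates. Under (1), $\tau=\operatorname{tr}\Lambda(I+L)^{-1}$. If both sides of (5) vanish, then $L=\Lambda=\Theta_k=0$, and the bound $\tau/2+\ell g(0)$ holds trivially.

*Proof.* 1) *Rotation.* Factor $-L=F_Z^TF_Z$, $\Lambda=F_V^TF_V$ and $\Theta_k-L=F_k^TF_k$. Pad with zero rows so that the stacks $[F_Z;F_V]$ and $[F_1;\dots;F_\ell]$ both have $d$ rows. By (5) they have the same Gram matrix, so an orthogonal matrix $O$ maps the first to the second.

With independent standard Gaussian noises, let
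$$Z_0=Y_L,\qquad Z_1=F_ZX+N_Z,\qquad V=F_VX+N_V,$$
and let $[U_1;\dots;U_\ell]=O[Z_1;V]$. The pair $(Z_0,Z_1)$ has Gram matrix $E$, so we identify it with $Z$. The pair $(Z_0,U_k)$ has Gram matrix $E+\Theta_k$.

2) *Resampling.* Draw $X'$ from the conditional law of $X$ given $Z$, independently of everything else given $Z$. Put $\Xi=(X',Z_0)$ and
$$\tilde Z=Z_1-F_ZX',\qquad\tilde V=V-F_V\hat X,$$
where $\hat X$ is the estimate of Lemma 1 based on $Z_0$.

The pairs $(X',Z)$ and $(X,Z)$ have the same law. Hence $\tilde Z$ is standard Gaussian and independent of $\Xi$. Also, $(\Xi,\tilde Z)$ is in bijection with $(X',Z)$, and $X'$ is independent of $W$ given $Z$. Therefore
$$I(W;\Xi)+I(W;\tilde Z|\Xi)=I(W;Z)=ng(0). \tag{6}$$

3) *Entropy bounds.* Let $[\tilde U_1;\dots;\tilde U_\ell]=O[\tilde Z;\tilde V]$. Since $U_k-\tilde U_k$ is a function of $\Xi$,
$$ng(\Theta_k)\le I(W;\Xi,\tilde U_k)\le I(W;\Xi)+h(\tilde U_k)-h(\tilde U_k|W,\Xi). \tag{7}$$
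The noise $N_V$ is independent of $(W,X,Z,X')$. Thus
$$\begin{aligned}\sum_kh(\tilde U_k|W,\Xi)&\ge h(\tilde Z,\tilde V|W,\Xi)\\&\ge h(\tilde Z|W,\Xi)+h(N_V)\\&=\frac{nd}2\log(2\pi e)-I(W;\tilde Z|\Xi).\end{aligned} \tag{8}$$
By Lemma 1, the total second moment of the $nd$ entries of $[\tilde Z;\tilde V]$ is at most $n(d+\tau)$. The rotation preserves it. The Gaussian maximum entropy bound and concavity of the logarithm give
$$\sum_kh(\tilde U_k)\le\frac{nd}2\log\big(2\pi e(1+\tau/d)\big). \tag{9}$$
Sum (7) over $k$ and insert (8) and (9). By (6), the remaining terms $\ell I(W;\Xi)+I(W;\tilde Z|\Xi)$ total at most $\ell ng(0)$. $\blacksquare$

**Remark 1.** Without $X'$, the entropy of $Z_1$ given $Z_0$ depends on the code. It can be far below its Gaussian value, for example when the eavesdropper decodes part of the encoder's randomness. Revealing $X'$ removes this difficulty and, by (6), costs no secrecy.

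## IV. The Rectangular Capacity Regions of the SGMBC

We first apply Theorem 2 to two auxiliary receivers that are very close to the eavesdropper. Lemma 1 then carries any loss back to the actual receivers.

**Lemma 2.** Let $D_1,D_2,\Lambda$ be symmetric with
$$\Lambda\succeq0,\qquad\Lambda\succeq D_1,\qquad\Lambda\succeq D_2,\qquad\Lambda\succeq D_1+D_2, \tag{10}$$
and let $L=D_1+D_2-\Lambda$. Suppose that $\delta>0$ satisfies $\delta L\succeq-E$ and $\delta D_k^\pm\preceq\Delta_k^\pm$ for $k=1,2$. Then every point of $\mathcal C$ satisfies
$$R_1+R_2\le C_1+C_2+\frac\delta2\operatorname{tr}\Lambda(I+\delta L)^{-1}-\frac12\sum_{k=1}^2\log|I+\delta D_k^+|. \tag{11}$$
The same bound holds for $2C_{\rm com}$.

*Proof.* By (10), $L\preceq0$ and $L\preceq D_k$. Also $(D_1-L)+(D_2-L)=\Lambda-L$. Theorem 2, applied to $\delta L$, $\delta\Lambda$ and $\delta D_k$, gives
$$g(\delta D_1)+g(\delta D_2)\le\frac\delta2\operatorname{tr}\Lambda(I+\delta L)^{-1}+2g(0). \tag{12}$$
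The matrix $\Theta_k'=\Delta_k^+-\delta D_k^-$ dominates both $\Delta_k$ and $\delta D_k$. The ranges of $D_k^+$ and $D_k^-$ lie in those of $P_k$ and $Q_k$, which are orthogonal, so the determinants in Lemma 1 factor. This gives
$$g(\Delta_k)\le g(\Theta_k')\le g(\delta D_k)+C_k-\tfrac12\log|I+\delta D_k^+|.$$
Add over $k$, and use (12) and (2). $\blacksquare$

**Theorem 3.** Suppose that $E$, $\Delta_1$ and $\Delta_2$ are nonsingular. Let
$$\kappa=\|P_1P_2-P_2P_1\|_F^2,\qquad\delta=\min\Big\{\frac{\lambda_{\min}(E)}2,\ \lambda_0,\ \frac\kappa{36t}\Big\},$$
where $\lambda_0$ is the smallest absolute value of an eigenvalue of $\Delta_1$ or $\Delta_2$. Then, for any side information, every point of $\mathcal C$ satisfies
$$R_1+R_2\le C_1+C_2-\frac{\delta\kappa}8.$$
The same bound holds for $2C_{\rm com}$.

*Proof.* Assume $\kappa>0$, since otherwise there is nothing to prove. Put
$$\Sigma=P_1+P_2-I,\qquad\Gamma=P_1-P_2.$$
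Direct multiplication gives $\Sigma^2+\Gamma^2=I$ and $\Gamma\Sigma=P_1P_2-P_2P_1$. Hence $\kappa=\operatorname{tr}\Sigma^2\Gamma^2\le t/4$, and in particular $\delta<1/4$.

The polynomial $f(s)=1-\frac12s^2(1-s^2)$ satisfies $|s|\le f(s)\le1$ on $[-1,1]$. Therefore the matrix
$$\Omega=I-\tfrac12\Sigma^2\Gamma^2=f(\Sigma)=f(\Gamma)$$
satisfies $\pm\Sigma\preceq\Omega$, $\pm\Gamma\preceq\Omega$ and $\Omega\preceq I$.

Choose $D_1=2P_1-I=\Sigma+\Gamma$, $D_2=2P_2-I=\Sigma-\Gamma$ and $\Lambda=\Sigma+\Omega$. Then (10) holds, and $L=\Sigma-\Omega\succeq-2I$. The choice of $\delta$ ensures the other hypotheses of Lemma 2.

With $r=\operatorname{tr}(P_1+P_2)\le2t$, we have $\operatorname{tr}\Lambda=r-\kappa/2$. Use $(I+\delta L)^{-1}\preceq(1+4\delta)I$ and $\log(1+\delta)\ge\delta-\delta^2/2$ in (11):
$$\begin{aligned}R_1+R_2-C_1-C_2&\le\frac\delta2\Big(r-\frac\kappa2\Big)(1+4\delta)-\frac r2\Big(\delta-\frac{\delta^2}2\Big)\\&\le-\frac{\delta\kappa}4+\frac92t\delta^2\le-\frac{\delta\kappa}8.\qquad\blacksquare\end{aligned}$$

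We can now state the main result.

**Theorem 4.** The secrecy capacity region of a regular SGMBC is rectangular if and only if

1. $P_jP_k=P_kP_j$ for every mutual pair, and
2. $P_jP_k=0$ for every other pair $j\ne k$.

Regularity is needed only for the necessity of condition 1.

*Proof.* Suppose that both conditions hold. Then all the projections commute, and
$$B_T=\prod_{k\in T}P_k\prod_{k\notin T}(I-P_k)$$
is a measurement with $A_k=P_k$. By condition 2, $B_T=0$ unless $T$ is a clique. Theorem 1 gives $(C_1,\dots,C_m)\in\mathcal C$.

Conversely, suppose that $\mathcal C$ is rectangular. Condition 1 follows from Theorem 3.

For condition 2, suppose that receiver $j$ does not know $W_k$, and let $W_o$ collect the messages other than $W_j$ and $W_k$. Both $Y_j$ and $Y_k$ are degraded versions of $Y_D$, where $D=\Delta_j^++\Delta_k^+$. By Fano's inequality,
$$n(R_j+R_k)\le I(W_j;Y_D|W_o)+I(W_k;Y_D|W_j,W_o)+o(n)\le ng(D)+o(n).$$
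Lemma 1 then gives
$$R_j+R_k\le\tfrac12\log|I+\Delta_j^++\Delta_k^+|. \tag{13}$$
For $A,B\succeq0$,
$$\frac{|I+A+B|}{|I+A|}=|I+B^{1/2}(I+A)^{-1}B^{1/2}|\le|I+B|,$$
with equality only if $AB=0$. So (13) is strictly below $C_j+C_k$ unless $P_jP_k=0$. $\blacksquare$

**Corollary 1.** For a regular channel with $C_1=\dots=C_m$, we have $C_{\rm com}=C_1$ if and only if all the $P_k$ commute. For $m=2$ and $t\ge2$, there is a nonempty open set of channels on which $C_{\rm com}<\min(C_1,C_2)$.

*Proof.* The first claim follows from Theorems 1 and 3. For the second, take $E=I/2$, let $\Delta_1$ have eigenvalues $\pm1/4$ with both signs present, and let $\Delta_2$ be a rotation of $\Delta_1$ with $\kappa>0$. Then $C_1=C_2$. The bound of Theorem 3 is continuous on regular channels, so the strict inequality persists nearby. $\blacksquare$

For two receivers, singular $\Delta_k$ can be included. Define
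$$J(D_1,D_2)=\max\ \operatorname{tr}(A_1D_1+A_2D_2)=\min\{\operatorname{tr}\Lambda:\Lambda\text{ satisfies (10)}\}. \tag{14}$$
The maximum is over measurements $\{B_\emptyset,B_1,B_2,B_{12}\}$, with $A_k=B_k+B_{12}$. The two programs are dual semidefinite programs, and both are strictly feasible, so their values are equal and attained. This is the duality of quantum detection theory [18]. Pairs $(A_1,A_2)$ of this form are called *jointly measurable* [19].

**Corollary 2.** Let $m=2$, let the pair be mutual, and let $E\succ0$. Then $\mathcal C$ is rectangular if and only if some jointly measurable pair satisfies $P_k\preceq A_k\preceq I-Q_k$ for $k=1,2$.

*Proof.* Sufficiency follows from Theorem 1. For necessity, apply Lemma 2 with $D_k=\Delta_k$ and an optimal $\Lambda$, and let $\delta\to0$. A rectangular region requires
$$J(\Delta_1,\Delta_2)\ge\operatorname{tr}\Delta_1^++\operatorname{tr}\Delta_2^+.$$
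For $0\preceq A_k\preceq I$ we have $\operatorname{tr}A_k\Delta_k\le\operatorname{tr}\Delta_k^+$, with equality only if $(I-A_k)P_k=0$ and $A_kQ_k=0$. A maximizer in (14) therefore has the stated property. $\blacksquare$

## V. The Sum Capacity of Two Subclasses

### A. Receivers Close to the Eavesdropper

**Theorem 5.** Fix $S$ and $E\succ0$ as in (1), and symmetric matrices $D_1,D_2$. Let two receivers form a mutual pair, with $\Delta_k=\delta D_k$. As $\delta\downarrow0$,
$$\max_{\mathcal C}\,(R_1+R_2)=\frac\delta2J(D_1,D_2)+O(\delta^2).$$

*Proof.* In Theorem 1, the rate (3) is at least $\frac\delta2\operatorname{tr}A_kD_k-O(\delta^2)$. Choose a maximizing measurement in (14). For the converse, use (2) and (12) with a minimizing $\Lambda$. The condition $\delta L\succeq-E$ holds for small $\delta$. $\blacksquare$

For example, let $t=2$ and $D_k=2P_k-I$, where $P_1$ and $P_2$ project onto lines at angle $\theta\in[0,\pi/2]$. Then $\Sigma$ has eigenvalues $\pm\cos\theta$ and $\Gamma$ has eigenvalues $\pm\sin\theta$, and
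$$J=2\max(\cos\theta,\sin\theta).$$
Indeed, $\Lambda=\Sigma+\max(\cos\theta,\sin\theta)I$ satisfies (10). The spectral projections of $\Sigma$, used as $B_{12},B_\emptyset$, attain $2\cos\theta$. Those of $\Gamma$, used as $B_1,B_2$, attain $2\sin\theta$. At $\theta=\pi/4$, the sum capacity is thus only a fraction $1/\sqrt2$ of $C_1+C_2$, to first order.

### B. An Eavesdropper That Observes the Differences

For every channel,
$$\tfrac1m\min_kC_k\le C_{\rm com}\le\min_kC_k. \tag{15}$$
For the lower bound, send the message in $m$ slots, with an optimal code for receiver $k$ in slot $k$. The slots are independent given the message, so their leakages at most add. We now show that the factor $1/m$ cannot be improved.

In this subsection we use the original coordinates. Let $t=m\ge2$, let $w=(1,\dots,1)^T/\sqrt m$, and let $\Pi=I-ww^T$. For $s,p>0$, consider
$$y_k=x_k+n_k,\qquad z=\Pi x+n_e,\qquad S=s\Pi+p\,ww^T. \tag{16}$$

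**Theorem 6.** For the channel (16),
$$C_{\rm com}=\tfrac12\log(1+p/m).$$
If every pair is mutual, the sum capacity is $\frac m2\log(1+p/m)$. For fixed $s$, the ratio $C_{\rm com}/\min_kC_k$ tends to $1/m$ as $p\to0$.

*Proof.* Signal along $w$ with power $p$. The eavesdropper receives only noise, and each receiver has SNR $p/m$. This achieves the stated common rate. With full side information, send the modular sum of the messages in the same way.

For the converse, apply Theorem 2 with $L=-\Pi$, $\Lambda=ww^T$ and $\Theta_k=e_ke_k^T-\Pi$. Both sides of (5) equal $I$, and $d=m$ and $\tau=p$. By (2), the sum of the rates is at most $\frac m2\log(1+p/m)$.

Finally, put $\sigma=s/(1+s)$, so that $(S^{-1}+E)^{-1}=\sigma\Pi+p\,ww^T$. The matrix $(S^{-1}+E)^{-1}(G_k-E)$ is negative definite on the orthogonal complement of the plane spanned by $e_k$ and $w$. On that plane its trace is $(p-\sigma)/m$ and its determinant is $-\sigma p/m$. Hence $C_k=\frac12\log(1+\lambda)$, where $\lambda$ is the positive root of
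$$m\lambda^2+(\sigma-p)\lambda-\sigma p=0.$$
As $p\to0$, $\lambda/p\to1$. Thus $C_k\sim p/2$, while $C_{\rm com}\sim p/(2m)$. $\blacksquare$

At small $p$, the power $s$ in the directions seen by the eavesdropper multiplies each single-user capacity by about $m$. It adds nothing to the common-message capacity.

## VI. Multiple-Input Single-Outputs Multiple Eavesdropper (MISOME) Channel

We return to the original coordinates and, as in [5], let $y_k=h_k^Tx+n_k$. Assume $E\succ0$. A receiver with $h_k^TE^{-1}h_k\le1$ has $C_k=0$ and can be dropped, so assume $h_k^TE^{-1}h_k>1$ for all $k$.

Let $\psi_k$ be the generalized eigenvector for the largest eigenvalue of the pencil $(S^{-1}+h_kh_k^T,\ S^{-1}+E)$. Let $\mathcal C_\infty$ be the closure of the union of the regions over all $S$. It is also the high-SNR limit under a total power constraint.

**Corollary 3.** Under these assumptions:

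1. $\mathcal C$ is rectangular if and only if, for every pair $j\ne k$, either $\psi_j^T(S^{-1}+E)\psi_k=0$, or the pair is mutual and $\psi_j,\psi_k$ are parallel.
2. $\mathcal C_\infty=\prod_k[0,\frac12\log h_k^TE^{-1}h_k]$ if and only if, for every pair $j\ne k$, either $h_j^TE^{-1}h_k=0$, or the pair is mutual and $h_j,h_k$ are parallel.

*Proof.* Put $a_k=E^{-1/2}h_k$. The matrix $G_k-E$ is congruent to $a_ka_k^T-I$, so it is nonsingular with one positive eigenvalue. The channel is therefore regular, and $P_k$ projects onto $(S^{-1}+E)^{1/2}\psi_k$. Two rank-one projections commute exactly when their lines are equal or orthogonal. Theorem 4 gives the first claim.

For the second, it suffices to take $S=sE^{-1}$ with $s\to\infty$. With $\sigma=s/(1+s)$, normalization (1) turns $E$ into $\sigma I$ and gives $\Delta_k=\sigma(a_ka_k^T-I)$. Thus $P_k$ projects onto $a_k$ for every $s$, and $C_k\to\frac12\log\|a_k\|^2$.

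If the condition holds, the region is rectangular for every $s$. If it fails, the loss in Theorem 3 or in (13) has a positive limit as $\sigma\to1$. $\blacksquare$

**Remark 2.** We have not used the high-SNR formula of [5, Corollary 2], which cannot hold as written. For $E=I$ and $0<|h_1^Th_2|<\|h_1\|$, its first rectangle contains rates $R_2$ above the single-user limit $\frac12\log\|h_2\|^2$.

## VII. Conclusion

For regular channels, we characterized when all receivers of the SGMBC can attain their single-user secrecy capacities together. Their projections must commute when they know each other's messages, and must be orthogonal otherwise. The resampling bound behind this result also gave a first-order sum capacity for a mutual pair close to a full-rank eavesdropper, and showed that the factor $1/m$ in (15) is sharp.

We have not determined the whole region with side information when it is not rectangular. We also leave open the exact criterion for mutual pairs when $E$ is singular, or when $m\ge3$ and some $\Delta_k$ is singular.

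## Appendix: Error Probability and Equivocation Calculation

We complete the proof of Theorem 1. Write $\|\cdot\|$ for total variation distance. We use privacy amplification in the following form, a consequence of the leftover hash lemma and the law of large numbers [17], [20]. If $(v^n,Z)$ is an i.i.d. sequence of pairs, $v$ is finite-valued and $0<\rho<H(v|z)$, then there are maps $f$ into a set of size $\lceil e^{n\rho}\rceil$ such that the law of $(f(v^n),Z)$ approaches, in total variation, the product of the uniform law and the law of $Z$.

1) *Codebook generation.* Fix $\epsilon>0$. Quantize each $u_i$ to a finite-valued $v_i$, finely enough that $H(v_i|z)>\epsilon$ and that replacing $u$ by $v$ changes (4) by at most $\epsilon$. The $v_i$ remain independent given $z$.

Let $\mu$ be the law of $n$ i.i.d. copies of $(u,v,x,y_1,\dots,y_m,z)$. Choose maps $f_i$ as above, with $\rho_i=H(v_i|z)-\epsilon$, and put $K=(f_i(v_i^n))_{i\le q}$. Conditional independence and the triangle inequality give
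$$\eta:=\|\mu_{KZ}-\mathrm{Unif}\times\mu_Z\|\to0.$$
For each $i$ and each value of the messages $w_{T_i}=(w_k)_{k\in T_i}$, draw a symbol $c_i(w_{T_i})$ uniformly from the alphabet of $f_i$. All draws are independent.

2) *Encoding.* Given $w$, draw $u^n$ from $\mu$ conditioned on $K=(c_i(w_{T_i}))_i$, and send $X=Bu^n$. If this value of $K$ has probability zero, take $u^n=0$. Averaged over the codebook, $K$ is uniform. So for each $w$, the resulting joint law $\nu$ satisfies $\|\nu-\mu\|\le\eta$.

3) *Decoding.* Receiver $k$ lists the sequences $v_{\alpha_k}^n$ whose $\mu$-probability given $Y_k$ is at least $e^{-n(H(v_{\alpha_k}|y_k)+\epsilon)}$. It looks for the unique $w_k$ such that some listed sequence has $f_i(v_i^n)=c_i(w_{T_i})$ for all $i\in\alpha_k$. It knows the other messages in each such $T_i$, because $T_i$ is a clique containing $k$.

4) *Error probability.* The true sequence is listed with probability tending to one under $\mu$, hence under $\nu$. For a wrong $w_k$, the symbols $c_i$, $i\in\alpha_k$, are uniform and independent of each other and of $Y_k$. The probability that some wrong value passes is therefore at most
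$$\exp n\Big(R_k+H(v_{\alpha_k}|y_k)+\epsilon-\sum_{i\in\alpha_k}\rho_i\Big).$$
Since $\sum_{i\in\alpha_k}H(v_i|z)=H(v_{\alpha_k}|z)$, this vanishes when $R_k$ is below (4) by more than $(q+2)\epsilon$. A receiver whose rate (3) is zero is given a single message.

5) *Covariance constraint.* The event $\frac1nXX^T\not\preceq(1+\epsilon)S$ has vanishing probability under $\mu$, hence under $\nu$. On this event send zero instead. Appending $\lceil\epsilon n\rceil$ zero inputs then meets the constraint $S$.

6) *Equivocation.* We have $\|\nu_{KZ}-\mathrm{Unif}\times\mu_Z\|\le2\eta$. So the codebook average of
$$\eta'=\|\mathrm{Law}(W,Z)-\mathrm{Law}(W)\times\mu_Z\|$$
tends to zero, also after step 5. Fix codebooks for which $\eta'$ and the error probability both vanish.

Couple $(W,Z)$ with a pair having the product law, so that they differ with probability $\eta'$. Conditioning on whether they differ gives
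$$I(W;Z)\le\eta'H(W)+\log2=o(n).$$
Letting $\epsilon\to0$ proves the first claim of Theorem 1. For a common message, index every $c_i$ by that message; the rest is unchanged. $\blacksquare$

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas II: The MIMOME wiretap channel," arXiv:1006.5879.

[4] T. Liu and S. Shamai, "A note on the secrecy capacity of the multiple-antenna wiretap channel," *IEEE Trans. Inf. Theory*, 2009.

[5] G. Bagherikaram, A. S. Motahari and A. K. Khandani, "The secrecy capacity region of the Gaussian MIMO broadcast channel," arXiv:0903.3261.

[6] E. Ekrem and S. Ulukus, "The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel," arXiv:0903.3096.

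[7] R. Liu, T. Liu, H. V. Poor and S. Shamai, "Multiple-input multiple-output Gaussian broadcast channels with confidential messages," arXiv:0903.3786.

[8] Y. Chen, O. O. Koyluoglu and A. Sezgin, "Individual secrecy for broadcast channels with receiver side information," arXiv:1501.07547.

[9] Y. Liang, G. Kramer, H. V. Poor and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[10] A. Khisti, A. Tchamkerten and G. W. Wornell, "Secure broadcasting over fading channels," *IEEE Trans. Inf. Theory*, 2008.

[11] Y.-K. Chia and A. El Gamal, "3-receiver broadcast channels with common and confidential messages," arXiv:0910.1407.

[12] E. Ekrem and S. Ulukus, "On Gaussian MIMO compound wiretap channels," *Proc. CISS*, 2010.

[13] A. Khisti, "Interference alignment for the multi-antenna compound wiretap channel," arXiv:1002.4548.

[14] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

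[15] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[16] A. Khisti, U. Erez, A. Lapidoth and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, 2007.

[17] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[18] H. P. Yuen, R. S. Kennedy and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," *IEEE Trans. Inf. Theory*, 1975.

[19] M. M. Wolf, D. Perez-Garcia and C. Fernandez, "Measurements incompatible in quantum theory cannot be measured jointly in any other no-signaling theory," *Phys. Rev. Lett.*, 2009.

[20] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.
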